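# Teichmüller laminates: optimal designs for a planar transmission problem without penalization

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Domain expression of the shape derivative, transmission problem, homogenization, quadratic differentials, extremal quasiconformal maps.

ABSTRACT. We study the arrangement of two linear isotropic conductors in a smooth, simply connected planar domain. One Hölder continuous boundary current is applied, the cost depends on the boundary voltage, and there is neither a penalization nor a volume constraint. At an optimum, the domain expression of the shape derivative defines a holomorphic quadratic differential. At every contrast, each optimal composite with a non-zero adjoint state is a laminate along its trajectories. Away from isolated points the state is locally Lipschitz and has a continuous energy density. If the Cauchy data describe a Jordan curve, such a laminate is the only composite that produces them, and for regular $C^{1,\gamma}$ curves the converse holds. For the least-squares cost with unattainable data we describe the possible optimal shapes and show that none is a non-empty inclusion. For data outside a meagre subset of $L^2$ there is no optimal shape at all.

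## 1. Introduction

Two materials with constant conductivities $0<\beta_-<\beta_+$ are to be arranged in a body $D\subset\mathbf R^2$. A *shape* is a measurable set $\Omega\subset D$. It determines the conductivity $\beta_\Omega:=\beta_+\chi_\Omega+\beta_-(1-\chi_\Omega)$ and, for a given current $g$, the state $u$:

$$\operatorname{div}(\beta_\Omega\nabla u)=0\ \text{ in }D,\qquad \beta_\Omega\partial_nu=g\ \text{ on }\partial D. \tag{1.1}$$

We minimize a function $J=j(u|_{\partial D})$ of the boundary voltage. The main example is

$$J=\int_{\partial D}|u-u_d|^2\,ds, \tag{1.2}$$

which arises in impedance tomography with a single measurement [Afraites et al., 2007].

Such problems are usually treated in one of three ways. The first is to assume that $\partial\Omega$ is smooth and to use the boundary expression of the shape derivative. This leaves open whether a minimizer exists and whether it is smooth.

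The second is penalization. For a quasi-linear transmission problem with a distributed cost, [Sturm, 2013] obtains optimal shapes by adding a Gagliardo semi-norm of $\chi_\Omega$. That paper also stresses that the *domain expression* of the shape derivative needs much less regularity than the boundary expression. This observation is our starting point.

The third is relaxation. Optimal shapes need not exist [Murat, 1977], but optimal composites do [Murat and Tartar, 1985], [Allaire, 2002]; for tomography see [Kohn and Vogelius, 1987]. With one state, the optimality conditions select at almost every point a simple laminate whose axes bisect the gradients of the state and the adjoint [Raitums, 1978], [Murat and Tartar, 1985]. These conditions do not say how the laminate varies from point to point. Piecewise smooth solutions of a boundary design problem were studied in [Gibiansky et al., 1988].

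Regularity theorems are available for energy costs, where convexity can be used [Casado-Díaz, 2015], and for controls in lower-order terms [Ferreri et al., 2026]. A recent account of control in the coefficients is [Buttazzo et al., 2026].

What is missing is a description of the unpenalized minimizers for a general boundary cost, with no smoothness assumed. We give one for the linear planar problem with one current and no volume constraint. It parallels Teichmüller's theory of extremal quasiconformal maps. The standing assumptions are stated in Section 2.1, and the results are the following.

1. Every optimal composite with $j'(u)\ne0$ is a *Teichmüller laminate*: its layers follow the trajectories of an integrable holomorphic quadratic differential $Q\,dz^2$. Away from the zeros of $Q$,
   (a) the state and the adjoint are locally Lipschitz and have continuous energy densities,
   (b) in the mixing zone the volume fraction is affine along almost every trajectory.
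2. If the Cauchy data of a Teichmüller laminate describe a Jordan curve, no other composite has the same data. For regular $C^{1,\gamma}$ Jordan curves, these laminates are exactly the composites determined by their single measurement.
3. For the cost (1.2),
   (a) if $u_d$ is unattainable, a non-trivial optimal shape is either the preimage of a half-plane under a meromorphic function or a one-dimensional layering in conformal coordinates, and it is never an inclusion,
   (b) outside a meagre set of data in $L^2(\partial D)$ no optimal shape exists, and the Gagliardo semi-norms of penalized minimizers tend to infinity as the penalty is removed.

Several tools are borrowed. Obtaining a holomorphic differential from inner variations is Hopf's device; see [Iwaniec et al., 2013] for its use in regularity theory. The link between conductivity and quasiconformal maps is classical [Alessandrini and Nesi, 2001], [Astala et al., 2009]. Item 2 adapts the length-area method of [Reich and Strebel, 1974], the duality argument of [Hamilton, 1969] and the frame criterion of [Strebel, 1976].

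Section 2 collects the facts on composites and trajectories. Section 3 proves items 1 and 2. Section 4 applies them to (1.2).

## 2. Review of composites and quadratic differentials

2.1. **Notations and definitions.** Throughout, $D$ is bounded, simply connected and of class $C^2$. The current $g\not\equiv0$ is Hölder continuous with mean zero. Dividing (1.1) by a constant, we assume

$$\beta_-\beta_+=1,\qquad b:=\beta_-+\beta_+>2,\qquad t_0:=\arctan\beta_-<\pi/4 .$$

We identify $\mathbf R^2$ with $\mathbf C$ and write $\xi^\perp=i\xi$ and $\xi\wedge\eta=\xi^\perp\cdot\eta$. With $|A|$ the operator norm, set

$$G_b:=\{A=A^T>0:\ |A|+|A^{-1}|\le b\}.$$

This set is convex. A **composite** is a measurable map $A:D\to G_b$. Its state solves (1.1) with $A$ in place of $\beta_\Omega$ and has mean zero on $\partial D$. Its flux is $\sigma=A\nabla u$.

The composites are exactly the H-limits of the coefficients $\beta_\Omega I$, and they form a sequentially compact set. H-convergence implies weak convergence of states and fluxes [Lurie and Cherkaev, 1984], [Allaire, 2002]. There is also $q>2$ such that solutions with Neumann data in $L^2(\partial D)$ belong to $W^{1,q}(D)$ [Gröger, 1989].

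Define $v$ by $\nabla v=\sigma^\perp$. On $\partial D$ it is a primitive of $g$, which we fix once and for all. The map

$$y:=u+iv$$

is Hölder continuous on $\overline D$, non-constant and quasiregular. Hence it is open and $\nabla u\ne0$ a.e. [Astala et al., 2009]. We call the measurement **simple** if $y$ is injective on $\partial D$. By the argument principle, $y$ is then a homeomorphism of $\overline D$ onto a closed Jordan domain, quasiconformal in $D$.

**Remark 2.1.** If $g>0$ on an open arc and $g<0$ on the interior of its complement, every composite has a simple measurement. Indeed, $v$ takes each non-extreme value $c$ exactly twice on $\partial D$. The set $y(D)\cap\{\operatorname{Im}y=c\}$ is a non-empty bounded open subset of a line. Its boundary contains at least two points and lies on $y(\partial D)$.

2.2. **Laminates.** Let $e$ be a unit vector. Subscripts $1,2$ denote components in the frame $(e,e^\perp)$. Layers parallel to $e$, with fraction $\theta\in[0,1]$ of $\beta_+$, have the conductivity

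$$L_\theta=\lambda\,e\otimes e+\mu^{-1}e^\perp\otimes e^\perp,\qquad \lambda:=\theta\beta_++(1-\theta)\beta_-,\quad\mu:=b-\lambda .$$

For $\sigma=L_\theta\xi$ put $V:=(\xi_1,\sigma_2)$, and consider the rule

$$\theta=1\ \text{ if }|V_1|>|V_2|,\qquad\theta=0\ \text{ if }|V_1|<|V_2| . \tag{2.1}$$

**Lemma 2.2.** *Let $\xi\neq0$ and $\eta=k(\xi_1e-\xi_2e^\perp)$ with $k>0$. Exactly one $\theta$ satisfies* (2.1). *The corresponding matrix $L(e,\xi)$ is the only maximizer of $A\mapsto A\xi\cdot\eta$ on $G_b$, and $L(e,\xi)=L(e,\eta)$.*

*Proof.* Given $A\in G_b$, choose $\theta$ with $\lambda=|A|$. Then $\mu^{-1}I\le A\le\lambda I$, so

$$A\xi\cdot\eta=k(\xi_1^2A_{11}-\xi_2^2A_{22})\le k(\xi_1^2\lambda-\xi_2^2/\mu)=L_\theta\xi\cdot\eta .$$

The right side is strictly concave or strictly increasing in $\theta$, with derivative $k(\beta_+-\beta_-)(V_1^2-V_2^2)$. Its unique maximizer is therefore characterized by (2.1). If the maximizer is $0$ or $1$, then $\lambda=1/\mu$, and a maximizing $A$ equals $L_\theta$. Otherwise $\xi_1\xi_2\ne0$, so $A_{11}=\lambda$ and $A_{22}=1/\mu$, with the same conclusion. Finally, (2.1) is the same condition for $\xi$ and for $\eta$. ☐

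With $\varsigma=\operatorname{sgn}(\xi_1\xi_2)$, the map $\sigma(\xi):=L(e,\xi)\xi$ is

$$\sigma(\xi)=\begin{cases}\beta_+\xi,&|\xi_2|\le\beta_-|\xi_1|,\\ (b\xi_1-\varsigma\xi_2,\ \varsigma\xi_1),&\beta_-|\xi_1|\le|\xi_2|\le\beta_+|\xi_1|,\\ \beta_-\xi,&|\xi_2|\ge\beta_+|\xi_1| .\end{cases} \tag{2.2}$$

It is continuous and piecewise linear. On each sector $d\xi\cdot d\sigma\ge\beta_-|dV|^2$, and integration along segments gives

$$(\sigma(\xi)-\sigma(\xi'))\cdot(\xi-\xi')\ge\beta_-|V-V'|^2. \tag{2.3}$$

We next express $G_b$ as a bound on the distortion of $y$. For $\xi\cdot\sigma>0$ set

$$\kappa_\pm:=\frac{|\sigma^\perp\pm\xi|^2}{\xi\cdot\sigma},$$

and let $m_\pm$ be unit vectors orthogonal to $\sigma^\perp\pm\xi$. A sign $\varsigma$ is **active** if $\kappa_\varsigma=b$. Squares of vectors are taken in $\mathbf C$.

**Lemma 2.3.**

(i) *We have $\sigma=A\xi$ for some $A\in G_b$ if and only if $\kappa_\pm\le b$.*

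(ii) *Let $\kappa_\pm\le b$. Then $\sigma=L(e,\xi)\xi$ if and only if $e^2$ is a non-negative combination of the $m_\varsigma^2$ with $\varsigma$ active.*

(iii) *Let $\sigma=L(e,\xi)\xi$ and $\det M=1$. If $\kappa_\pm|Mm_\pm|^2\le\rho b$ with $\rho\le1$, then $|Me|^2\le\rho$.*

*Proof.* Let $A\in G_b$ have eigenvalues $a_1\le a_2$. In its eigenframe,

$$(a_2+a_1^{-1})\,\xi\cdot\sigma-|\sigma^\perp\pm\xi|^2\ \ge\ (a_2-a_1)\big(a_1\xi_1^2+a_1^{-1}\xi_2^2-2|\xi_1\xi_2|\big)\ge0 .$$

Hence $\kappa_\pm\le b$.

Conversely, let $\kappa_\pm\le b$, let $\varsigma$ be active and take $e=m_\varsigma$. Then $\sigma_2=\varsigma\xi_1\ne0$. With $\lambda:=\sigma_1/\xi_1$ and $\mu:=\xi_2/\sigma_2$ we find

$$\kappa_\varsigma=\lambda+\mu=b,\qquad\kappa_{-\varsigma}=\big(4+(\lambda-\mu)^2\big)/b .$$

The bound $\kappa_{-\varsigma}\le b$ means $\lambda\in[\beta_-,\beta_+]$. Thus $\sigma=L(e,\xi)\xi$. Applying this with $\max\kappa_\pm$ in place of $b$ completes (i), with $A$ measurable in $(\xi,\sigma)$.

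If $\sigma=L(e,\xi)\xi$ with $0<\theta<1$, then (2.2) shows that $\varsigma$ is active and $e=\pm m_\varsigma$. Both signs are active exactly when $\sigma=\beta_\pm\xi$. In that case the lines $\mathbf Rm_\pm$ lie at the angle $t_0$ on either side of $\xi$ (for $\beta_+$) or of $\xi^\perp$ (for $\beta_-$). Rule (2.1) says that $\mathbf Re$ lies in the acute angle between them. This proves (ii).

In (iii) only the last case needs an argument. After changes of sign, $e=c_+m_++c_-m_-$ with $c_\pm\ge0$ and $m_+\cdot m_->0$. Since $\det M=1$ and $\rho\le1$,

$$(Mm_+\cdot Mm_-)^2\le\rho^2-(m_+\wedge m_-)^2\le\rho^2(m_+\cdot m_-)^2 .$$

Expanding $|Me|^2$ gives the claim. ☐

Let $F$ be quasiconformal with Beltrami coefficient $\nu=F_{\bar z}/F_z$. For a unit vector $m$,

$$K(\nu,m):=\frac{|\partial F\,m|^2}{\det\partial F}=\frac{|1+\nu\bar m^2|^2}{1-|\nu|^2}.$$

Since $\sigma^\perp\pm\nabla u=\nabla(v\pm u)$, the chain rule shows that the distortions $\tilde\kappa_\pm$ of $y\circ F^{-1}$ satisfy

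$$\tilde\kappa_\pm\circ F=\kappa_\pm K(\nu,m_\pm)\quad\text{a.e.} \tag{2.4}$$

2.3. **Trajectories.** Let $Q\in L^1(D)$ be holomorphic, $Q\not\equiv0$, and put $D':=\{Q\ne0\}$. The **horizontal direction** $\pm e$ is defined on $D'$ by $Qe^2>0$. A local primitive $\zeta=x_1+ix_2$ of $\sqrt Q$ is a **natural coordinate**. Horizontal and vertical trajectories are the maximal curves in $D'$ along which $x_2$, respectively $x_1$, is constant. Unless stated otherwise, trajectories are horizontal and lengths are measured in the metric $|Q|^{1/2}|dz|$.

A trajectory is **regular** if it does not end at a zero of $Q$. All but countably many are regular. We use the following facts for simply connected domains [Strebel, 1984, §§14, 15, 19].

(T1) A regular trajectory leaves every compact set in both directions, and so divides $D$ into two parts.

(T2) A horizontal and a vertical trajectory meet at most once.

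(T3) Up to a null set, $D$ is a countable disjoint union of strips of trajectories $T$. With $dT$ the transverse length, $\int_Df|Q|\,dx=\int\big(\int_Tf|Q|^{1/2}|dz|\big)dT$ for $f\ge0$.

By (T3), almost every trajectory has finite length and finite Euclidean length. By (T2), the projection along vertical trajectories onto a horizontal arc $I$ is well defined. Locally it equals $\pm x_1+\text{const}$. Hence every locally rectifiable curve $c$ that meets all regular vertical trajectories through $I$ satisfies

$$\int_c|\operatorname{Re}(\sqrt Q\,dz)|\ge\operatorname{length}(I). \tag{2.5}$$

All of this, and the next lemma, also holds with the two directions exchanged.

**Lemma 2.4.** *If two connected subsets of $D$ are separated by every regular vertical trajectory through a horizontal arc $I$, their closures have no common point on $\partial D$.*

*Proof.* Suppose $a$ is such a point. For small $r$ the arc $D\cap\{|x-a|=r\}$ meets both sets. By (2.5) and the Cauchy–Schwarz inequality, the integral of $|Q|$ over this arc is at least $\operatorname{length}(I)^2/(2\pi r)$. This contradicts $Q\in L^1(D)$. ☐

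## 3. Optimal composites and Teichmüller laminates

**Definition 3.1.** *A composite $A$ with state $u$ is a **Teichmüller laminate** if $A=L(e,\nabla u)$ a.e., where $e$ is the horizontal direction of a holomorphic $Q\in L^1(D)$, $Q\not\equiv0$.*

3.1. **The domain expression.** Let $j$ be Fréchet differentiable on the mean-zero subspace of $H^{1/2}(\partial D)$. The adjoint state $p$ is defined, up to a constant, by

$$\int_DA\nabla p\cdot\nabla\varphi\,dx=\langle j'(u),\varphi\rangle$$

for all $\varphi\in H^1(D)$ with mean zero on $\partial D$.

**Theorem 3.2.** *Let $A$ minimize $J$ among composites, and let $j'(u)\ne0$. Then $A$ is a Teichmüller laminate. Its differential can be chosen so that $A=L(e,\nabla p)$ and*

$$|Q|^2=(A\nabla u\cdot\nabla u)(A\nabla p\cdot\nabla p)\quad\text{a.e.} \tag{3.1}$$

*Proof.* Let $A(t)=A+tA'+o(t)$ in $L^\infty$ have the state $u^t$. Then $\|u^t-u\|_{H^1}=O(t)$, and the state and adjoint equations give

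$$j(u^t)-j(u)=\int_D(A-A(t))\nabla u^t\cdot\nabla p\,dx+o(t)=-t\int_DA'\nabla u\cdot\nabla p\,dx+o(t). \tag{3.2}$$

As in [Sturm, 2013], no material derivative is needed.

First take $A(t)=A+t(B-A)$ with $B$ any composite. By (3.2), $A(x)$ maximizes $B\mapsto B\nabla u\cdot\nabla p$ on $G_b$ for a.e. $x$. Since $p$ is not constant, $\xi:=\nabla u$ and $\eta:=\nabla p$ are non-zero a.e. Let $e$ bisect them, so that $\eta=k(\xi_1e-\xi_2e^\perp)$ with $k>0$. Lemma 2.2 yields $A=L(e,\xi)=L(e,\eta)$.

Next let $\Phi_t$ be the flow of $X\in C_c^\infty(D;\mathbf R^2)$. Then $A\circ\Phi_t^{-1}$ is a composite. Its state has the same trace as the state of

$$A(t)=\det(\partial\Phi_t)\,\partial\Phi_t^{-1}A\,\partial\Phi_t^{-T}.$$

Both signs of $t$ are allowed, so (3.2) shows that the domain expression vanishes:

$$\int_DS:\partial X\,dx=0,\qquad S:=\eta\otimes\sigma+\xi\otimes A\eta-(\sigma\cdot\eta)I .$$

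In the frame $(e,e^\perp)$ we have $A\eta=k(\sigma_1,-\sigma_2)$, and therefore

$$S=k(\xi\cdot\sigma)\,(e\otimes e-e^\perp\otimes e^\perp).$$

Thus $S$ is symmetric, trace-free and divergence-free. In Cartesian components, $\operatorname{div}S=0$ is the Cauchy–Riemann system for

$$Q:=S_{11}-iS_{12}=k(\xi\cdot\sigma)\,\bar e^2\in L^1(D).$$

By Weyl's lemma $Q$ is holomorphic. It is non-zero a.e. and has the horizontal direction $e$. Identity (3.1) follows from $A\eta\cdot\eta=k^2\xi\cdot\sigma$. ☐

3.2. **Regularity.** The state equation is conformally invariant. In a natural coordinate, the state of a Teichmüller laminate therefore solves

$$\operatorname{div}\sigma(\nabla u)=0, \tag{3.3}$$

with the fixed map (2.2). The adjoint state no longer appears. From now on $V=(\partial_1u,\sigma_2)$ is computed in natural coordinates, so it is defined on $D'$ up to sign.

**Theorem 3.3.** *Let $A$ be a Teichmüller laminate.*

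(i) *On $D'$ the field $V$ is continuous and locally in $H^1$. The state is locally Lipschitz there, and $A\nabla u\cdot\nabla u$ is continuous.*

(ii) *On $\{V\ne0\}$ we have $\partial_1\theta\in L^2_{loc}$. On the mixing zone $Z:=\{|V_1|=|V_2|\neq0\}$ we have $\partial_1V=0$ a.e. On almost every trajectory, $\theta$ is an affine function of length on each interval contained in $Z$.*

(iii) *In the situation of Theorem 3.2, statement* (i) *also holds for $p$, and $V$ has no zeros in $D'$.*

*Proof.* (i) On a coordinate disc let $u_\varepsilon$ solve $\operatorname{div}(\sigma(\nabla u_\varepsilon)+\varepsilon\nabla u_\varepsilon)=0$ with the boundary values of $u$. Write $\xi=\nabla u_\varepsilon$, $\sigma^\varepsilon=\sigma(\xi)+\varepsilon\xi$ and $V_\varepsilon=(\xi_1,\sigma_2(\xi))$. By (2.3),

$$\beta_-\|V_\varepsilon-V\|_2^2+\varepsilon\|\xi-\nabla u\|_2^2\le\varepsilon\|\nabla u\|_2\|\xi-\nabla u\|_2 .$$

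So $\xi$ is bounded in $L^2$ and $V_\varepsilon\to V$ in $L^2$. Difference quotients give $u_\varepsilon\in H^2_{loc}$. We differentiate the equation and test with $\vartheta^2\xi_l$, where $\vartheta$ is a cut-off function:

$$\int\vartheta^2\big(\beta_-|\nabla V_\varepsilon|^2+\varepsilon|\nabla\xi|^2\big)\le-\sum_{i,l}\int\xi_l\,\partial_l\sigma_i^\varepsilon\,\partial_i(\vartheta^2). \tag{3.4}$$

The derivatives $\nabla\sigma_2^\varepsilon$ and $\partial_1\sigma^\varepsilon_1=-\partial_2\sigma_2^\varepsilon$ are bounded by $|\nabla V_\varepsilon|+\varepsilon|\nabla\xi|$. For the remaining term introduce the continuous, piecewise quadratic function

$$H(\xi):=\int_0^{\xi_2}t\,\frac{\partial\sigma_1}{\partial\xi_2}(\xi_1,t)\,dt .$$

Then $\xi_2\,\partial_2\sigma_1^\varepsilon=\partial_2(H(\xi))+O(|\xi||\partial_2\xi_1|)$. We integrate the first summand by parts and apply Young's inequality to all other terms. This bounds the left side of (3.4) by $C(\vartheta)\|\xi\|_2^2$. Hence $V\in H^1_{loc}$.

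The function $\xi_1$ solves a uniformly elliptic equation with flux $\partial_1\sigma^\varepsilon$, and $\nabla(-\sigma_2^\varepsilon)=(\partial_1\sigma^\varepsilon)^\perp$. Thus $\xi_1-i\sigma_2^\varepsilon$ is quasiregular, and both of its components obey the maximum principle. Their Dirichlet integrals are locally bounded independently of $\varepsilon$. By the Courant–Lebesgue lemma, their oscillation on small discs of radius $r$ is at most $C|\log r|^{-1/2}$. Therefore $V$ is continuous. It remains to note that $|\nabla u|\le C|V|$ and that, by (2.1),

$$\nabla u\cdot\sigma=\max\{\beta_+V_1^2+\beta_-V_2^2,\ \beta_-V_1^2+\beta_+V_2^2\}.$$

(ii) Put $W:=(\sigma_1,\partial_2u)=(\lambda V_1,\mu V_2)$. Equation (3.3) and $\operatorname{curl}\nabla u=0$ read

$$\partial_1W=(-\partial_2V_2,\ \partial_2V_1). \tag{3.5}$$

Since $\lambda$ and $\mu$ are affine in $\theta$, this gives $\partial_1\theta\in L^2_{loc}$ where $V\ne0$.

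On $Z_\varsigma:=\{V_2=\varsigma V_1\ne0\}$ we have $W_1+\varsigma W_2=bV_1$. Hence, a.e. on this set, $b\,\partial_1V_1=\partial_2(\varsigma V_1-V_2)=0$.

Let $I$ be an interval with rational end points and $E:=\{x_2:\ I\times\{x_2\}\subset Z_\varsigma\}$. Almost everywhere on $I\times E$, the field $V$ equals its mean $\bar V(x_2)$ over $I$, and so $\partial_2V=\bar V'(x_2)$. By (3.5), $W$ and hence $\theta$ are affine in $x_1$ for a.e. $x_2\in E$.

(iii) Since $A=L(e,\nabla p)$, the adjoint also solves (3.3). By (3.1) the product of the two continuous energy densities equals $1$ in natural coordinates. ☐

3.3. **Uniqueness.** Theorem 3.2 used only first-order conditions. Although the problem is not convex, these conditions have the following global consequence.

**Theorem 3.4.** *Let $A$ be a Teichmüller laminate with a simple measurement. If the state of a composite $\tilde A$ has the same boundary voltage, then $\tilde A=A$ a.e.*

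*Proof.* The maps $y$ and $\tilde y$ agree on $\partial D$. Hence $F:=\tilde y^{-1}\circ y$ is a quasiconformal self-map of $D$ equal to the identity on $\partial D$. By (2.4) and Lemma 2.3 (i), (iii),

$$|\partial_eF|^2\le\det\partial F\quad\text{a.e.} \tag{3.6}$$

Let $T$ be a regular trajectory on which $F$ is locally absolutely continuous. We claim that $F(T)$ meets every regular vertical trajectory $T'$ through $T$. Otherwise $F(T)$ lies on one side of $T'$. Choose an arc $I\subset T$ on the other side, and let $T^+$ be the ray of $T$ beyond $I$. The regular vertical trajectories through $I$ separate $T^+$ from $F(T^+)$. But these two sets have a common limit point on $\partial D$, which contradicts Lemma 2.4.

So (2.5) applies to $c=F(T)$ and every arc of $T$. Integrating with (T3) and using (3.6), we obtain

$$\begin{aligned}\int_D|Q|&\le\int_D|Q|^{1/2}\,\big|\operatorname{Re}\big(\sqrt{Q\circ F}\,\partial_eF\big)\big|\le\int_D|Q|^{1/2}|Q\circ F|^{1/2}|\partial_eF|\\&\le\int_D|Q|^{1/2}\big(|Q\circ F|\det\partial F\big)^{1/2}\le\int_D|Q| .\end{aligned} \tag{3.7}$$

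The last step uses the Cauchy–Schwarz inequality and a change of variables. Equality must hold throughout. Thus $F$ maps almost every $T$ with unit speed onto a horizontal curve. Only countably many of these curves contain a zero of $Q$, and the others are regular trajectories.

Suppose $F(T)\ne T$. Some vertical arc joins the two, and the regular trajectories through its interior separate them. This contradicts Lemma 2.4. Hence $F$ is an isometry of $T$, which we may assume to have finite length. It cannot exchange the two ends, again by Lemma 2.4. So $F$ is the identity on almost every trajectory, and therefore on $D$.

It follows that $\tilde y=y$ and $\tilde A\nabla u=A\nabla u$. Then $\tilde A$ attains the maximum in Lemma 2.2, and $\tilde A=A$. ☐

The first line of (3.7) does not use (3.6). With the Cauchy–Schwarz inequality it yields the inequality of [Reich and Strebel, 1974]:

$$\int_D|Q|\le\int_D|Q|\,K(\nu_F,e). \tag{3.8}$$

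It holds for every integrable holomorphic $Q$ and every quasiconformal self-map $F$ of $D$ that fixes $\partial D$ pointwise.

3.4. **The converse.** For $b'<b$, the set $G_{b'}$ describes the composites of two materials with the same geometric mean and a smaller contrast.

**Theorem 3.5.** *Let $A$ be a composite for which $y|_{\partial D}$ is injective and of class $C^{1,\gamma}$, $\gamma>0$, with non-vanishing derivative. The following are equivalent.*

(a) *$A$ is a Teichmüller laminate.*

(b) *No other composite has the same boundary voltage.*

(c) *For no $b'<b$ does a composite with values in $G_{b'}$ have this voltage.*

*Proof.* Theorem 3.4 gives (a)⇒(b). If $A'$ takes values in $G_{b'}$ and $m$ is a unit field orthogonal to the gradient of its state, then $A'+\varepsilon\,m\otimes m$ is a composite with the same state for all small $\varepsilon$. This gives (b)⇒(c).

Assume (c) and define

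$$\Lambda_x:=\{|\nu|<1:\ \kappa_\pm(x)K(\nu,m_\pm(x))\le b\},\qquad h(x,\phi):=\max_{\nu\in\Lambda_x}\operatorname{Re}(\nu\phi).$$

The set $\Lambda_x$ is the intersection of two discs that touch the unit circle at different points. It is compact and convex and contains $0$, so $h\ge0$. It depends on $x$ only through $(\nabla u,\sigma)/|\nabla u|$, which ranges in a compact set.

Let $\nu_0$ be the Beltrami coefficient of $y$. Taking $F=y$ in (2.4) gives $\kappa_\pm K(\nu_0,m_\pm)=2<b$. So $\Lambda_x$ contains a disc of fixed radius about $\nu_0(x)$.

*Step 1. There are holomorphic $\phi_l$ with $\|\phi_l\|_{L^1}=1$ and $\int_Dh(x,\phi_l)\to0$.*

Suppose not. The measurable selections $\nu$ of $\Lambda_x$ define a convex, weak-* compact set of functionals $\phi\mapsto\operatorname{Re}\int\nu\phi$ on the integrable holomorphic functions. Its support function $\int h(x,\phi)$ has a positive lower bound on the unit sphere. By the Hahn–Banach theorem the set contains a ball about $0$.

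Hence there are $\varepsilon>0$ and a selection $\nu_1$ such that $\nu:=(\nu_1+\varepsilon\nu_0)/(1+\varepsilon)$ annihilates all integrable holomorphic functions. For such $\nu$ there are quasiconformal self-maps $F_t$ of $D$ that fix $\partial D$ pointwise and have Beltrami coefficients $t\nu+O(t^2)$ in $L^\infty$ [Lehto, 1987, §V.7].

By convexity, $t\nu(x)$ lies in $\Lambda_x$ at a distance at least $ct$ from its boundary, uniformly in $x$. Fix a small $t>0$. By (2.4), the distortions of $y\circ F_t^{-1}$ are at most some $b'<b$. This map is quasiconformal with bounded image, so it lies in $H^1(D)$, and it has the boundary values of $y$. By Lemma 2.3 (i) this contradicts (c).

*Step 2. If $h(x,\bar e^2)=0$, then $\sigma=L(e,\nabla u)\nabla u$ and $K(\nu_0,e)\le2/b$.*

The hypothesis says that $e^2$ is an outer normal of $\Lambda_x$ at $0$. The gradient of $K(\cdot,m)$ at $0$ is $2m^2$, and $\Lambda_x$ has interior points. So $e^2$ is a non-negative combination of the active $m_\varsigma^2$. Now apply Lemma 2.3 (ii) and (iii).

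*Step 3. The mass of $\phi_l$ does not escape to $\partial D$.*

Fix $2/b<\rho<\rho'<1$. By Step 2 and compactness of the parameters,

$$K(\nu_0(x),e)\le\rho+C\,h(x,\bar e^2)\quad\text{for all unit vectors }e.$$

By Kellogg's theorem, Riemann maps turn $y|_{\partial D}$ into a $C^1$ diffeomorphism of the circle. Hence $y|_{\partial D}$ has a quasiconformal extension $\hat y$ whose Beltrami coefficient tends to zero at $\partial D$ [Gardiner and Sullivan, 1992]. For $F:=\hat y^{-1}\circ y$, the difference $\nu_F-\nu_0$ tends to zero at $\partial D$. Applying (3.8) to $\phi_l$, we find a compact set $D_0\subset D$ with

$$1\le\rho'+C\int_Dh(x,\phi_l)+C\int_{D_0}|\phi_l| .$$

A subsequence of $\phi_l$ therefore converges locally uniformly to a holomorphic $Q\in L^1(D)$, $Q\not\equiv0$. Fatou's lemma gives $h(x,Q)=0$ a.e. By Step 2 and Lemma 2.2, $A=L(e,\nabla u)$. ☐

**Corollary 3.6.** *Let a boundary voltage and the current $g$ define a positively oriented, regular $C^{1,\gamma}$ Jordan curve. Among pairs of materials with a prescribed geometric mean, there is a least contrast at which some composite produces these data. That composite is unique. It is homogeneous or a Teichmüller laminate.*

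*Proof.* The extension $\hat y$ from Step 3 and Lemma 2.3 (i) show that the data are produced for some $b$. The least such $b$ is attained by H-compactness. If it equals $2$, then $A=I$. Otherwise Theorem 3.5 applies. ☐

## 4. The least-squares transmission problem

4.1. **The problem setting.** Let $J$ be given by (1.2), with $u_d$ in the space $L^2_0(\partial D)$ of functions with mean zero. The voltages of all composites form a compact set $\mathcal A\subset L^2_0(\partial D)$, which is therefore nowhere dense.

An **optimal shape** minimizes $J$ among all measurable sets. Since $J$ is continuous under H-convergence, it also minimizes $J$ among composites. If $u_d\notin\mathcal A$, the adjoint has the non-zero Neumann data

$$r:=2(u-u_d),$$

so Theorems 3.2 and 3.3 apply.

4.2. **Structure of optimal shapes.**

**Theorem 4.1.** *Let $u_d\notin\mathcal A$, and let $\Omega$ be an optimal shape with $0<|\Omega|<|D|$. Then $\chi_\Omega$ is constant along almost every trajectory. In particular, neither $\Omega$ nor $D\setminus\Omega$ is compactly contained in $D$. Moreover, one of the following holds.*

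(a) *Up to a null set, $\Omega=\{\operatorname{Re}\Psi>0\}$ for a non-constant meromorphic function $\Psi$ on $D$. The interface $\Gamma:=\Psi^{-1}(i\mathbf R\cup\{\infty\})$ is a locally finite union of analytic horizontal arcs.*

(b) *There is a holomorphic $\zeta$ on $D$ with $Q=(\zeta')^2$, and in this coordinate $V\equiv c\,(1,\varsigma)$ with constants $c>0$ and $\varsigma=\pm1$.*

*Proof.* Here $\theta=\chi_\Omega$, and $\partial_1\theta\in L^2_{loc}$ forces $\partial_1\theta=0$. The first two claims follow from (T1) and (T3).

Let $N:=\pi/(2t_0)$. Define an even function on $\mathbf R^2\setminus\{0\}$ by

$$\psi(V):=\begin{cases}\big(\sqrt{\beta_+}\,V_1-i\sqrt{\beta_-}\,V_2\big)^N,&V_1\ge|V_2|,\\ -\big(\sqrt{\beta_+}\,V_2+i\sqrt{\beta_-}\,V_1\big)^N,&V_2\ge|V_1|,\end{cases}$$

with principal powers. The arguments of the brackets lie in $[-t_0,t_0]$, and the definitions agree on the diagonals. Thus $\psi$ is locally Lipschitz, and $\operatorname{Re}\psi$ has the sign of $|V_1|-|V_2|$. The function $\Psi:=\psi(V)$ is single-valued, continuous and locally in $H^1$ on $D'$.

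Outside $Z$ the conductivity is locally constant. The brackets are then constant multiples of $\partial_1u-i\partial_2u$, so $\Psi$ is holomorphic there. Almost everywhere on $Z$ we have $\partial_1V=0$. Since $\partial_1\theta=0$, also $\partial_1W=0$, and (3.5) gives $\nabla V=0$. Hence $\Psi$ is holomorphic on all of $D'$.

The subharmonic function $|\Psi|^{2/N}|Q|=A\nabla u\cdot\nabla u$ is integrable. By the mean value inequality, $\Psi$ has at most poles at the zeros of $Q$.

If $\Psi$ is not constant, $\Gamma$ is a null set and (2.1) gives $\Omega=\{\operatorname{Re}\Psi>0\}$. The set $\Gamma$ is the intersection of the supports of $\chi_\Omega$ and $1-\chi_\Omega$. Both are locally invariant under horizontal translation, which gives (a).

If $\Psi$ is constant, it is imaginary, because both materials occur. Then $V=\pm c(1,\varsigma)$. The condition $V_1>0$ selects a single-valued branch of $\sqrt Q$, which gives (b). ☐

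4.3. **Non-existence of optimal shapes.**

**Theorem 4.2.** *The data $u_d$ for which an optimal shape exists form a meagre subset of $L_0^2(\partial D)$.*

We first show that in case (a) the interface cannot accumulate at the whole boundary.

**Lemma 4.3.** *In case* (a) *of Theorem 4.1, some point of $\partial D$ has a neighbourhood that does not meet $\Gamma$.*

*Proof.* Since $u,p\in W^{1,q}(D)$, we have $Q\in L^{q/2}(D)$, and so $|Q|^{1/2}\le C\operatorname{dist}(\cdot,\partial D)^{-2/q}$. The length distance of $Q$ therefore satisfies

$$d_Q(x,x')\le C|x-x'|^{1-2/q}. \tag{4.1}$$

Call the components of $D\setminus\Gamma$ cells. For $x\notin\Gamma$, let $\varrho(x)$ be the supremum of the radii $t$ for which the $d_Q$-ball $B(x,t)$ is relatively compact in the cell of $x$. By (4.1), each set $\{\varrho\ge\varepsilon\}$ is relatively compact in $D$. Assume that the lemma is false.

*Step 1. There are finitely many cells.* Let $\omega,\omega'$ lie on the two sides of an arc of $\Gamma\cap D'$. In a natural coordinate in which this arc is real, Schwarz reflection gives $\Psi(\bar\zeta)=-\overline{\Psi(\zeta)}$. Let $R$ be the component of the normalization of

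$$\{(x,x')\in D\times D:\ \Psi(x)=-\overline{\Psi(x')}\}$$

that contains the graph of this reflection. It is a Riemann surface with a holomorphic projection $\pi$ and an antiholomorphic projection $\pi'$, and $(\pi,\pi'):R\to D\times D$ is proper. The two pull-backs of $|Q|^{1/2}|dz|$ agree on the graph, and hence on $R$ by the identity theorem.

We claim that $\varrho\circ\pi=\varrho\circ\pi'$ outside $\pi^{-1}(\Gamma)$. Suppose that $x=\pi(w)$, $x'=\pi'(w)$ and $\varrho(x)<t<t'<\varrho(x')$. Take a path in $D$ that starts at $x$ and has length less than $t'$, and lift it through $\pi$, starting at $w$. The other projection has the same length, so it stays in a compact subset of the cell of $x'$. By properness the whole path lifts, and it avoids $\Gamma$.

Thus $B(x,t')$ does not meet $\Gamma$. Since $t>\varrho(x)$, the ball $B(x,t)$ accumulates at some $a\in\partial D$. By (4.1), $B(x,t')$ contains all points of $D$ near $a$, contrary to our assumption. The claim follows by symmetry.

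Let $R_0$ be the component of $R\setminus\pi^{-1}(\Gamma)$ that contains the part of the graph over $\omega$. By the claim, $\pi':R_0\to\omega'$ is proper. It is also open, hence onto. Therefore $\sup_\omega\varrho\ge\sup_{\omega'}\varrho$, and equality holds by symmetry.

Any two cells are joined by a chain of adjacent cells. So all cells meet one compact subset of $D$, and there are only finitely many, say $n$.

*Step 2.* Take a vertical arc in a cell $\omega$, and choose $n+2$ regular trajectories of finite Euclidean length through it. They are crosscuts of $D$ contained in $\omega$, and there are $n+1$ regions between consecutive ones. A region that meets $\Gamma$ contains a whole cell other than $\omega$. Hence some region does not meet $\Gamma$. By Lemma 2.4 its two crosscuts have no common end point, so the region borders an arc of $\partial D$. This contradicts our assumption. ☐

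*Proof of Theorem 4.2.* Let $u_d\notin\mathcal A$ admit an optimal shape. By Theorem 4.1 and Lemma 4.3, either the conductivity is constant near some boundary point, or case (b) holds.

*The first case.* Near that point $u$ is harmonic and $C^1$ up to the boundary, because $g$ is Hölder continuous. Its gradient cannot vanish on an arc, so we may pick such a point $a$ with $\nabla u(a)\ne0$. By (2.1), the angle between $\nabla u$ and $\pm\nabla p$ is at most $2t_0<\pi/2$ in the material $\beta_\pm$. Hence there is a rational vector $m\ne0$ with $m\cdot\nabla p\ge0$ near $a$.

Let $w$ be harmonic in $D$ with $\partial_nw=u_d$. Near $a$, the function $\beta_\pm p+2w$ is harmonic with the Hölder continuous Neumann data $2u$, so its gradient is bounded. Therefore $u_d$ belongs to one of the countably many closed sets

$$\{u_d:\ m\cdot\nabla w\le l\ \text{ on }D\cap B\},$$

where $l\in\mathbf N$ and $B$ is a rational disc that meets $\partial D$.

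These sets have empty interior. Otherwise linearity would give $|m\cdot\nabla w|\le C\|\partial_nw\|_{L^2}$ on $D\cap B$ for all harmonic $w$. Take $a\in B\cap\partial D$ and $w=\operatorname{Re}\big(c/(z-a-\varepsilon n(a))\big)$ with a suitable $|c|=1$. The left side tends to $|m|\varepsilon^{-2}$ at $a$, whereas the right side is $O(\varepsilon^{-3/2})$.

*The second case.* By Kellogg's theorem we may transfer $u$ and $p$ to the unit disc. This multiplies the Neumann data by a positive continuous factor. With $\zeta=x_1+ix_2$, the two fluxes are

$$\sigma=c\,(\beta_\Omega\nabla x_1+\varsigma\nabla x_2),\qquad\beta_\Omega\nabla p=k\sigma-2kc\varsigma\nabla x_2 ,$$

and $k$ is constant by (3.1). Thus

$$r=kg-2kc\varsigma\,\partial_nx_2 . \tag{4.2}$$

It follows that $f:=z\zeta'$ lies in the Hardy space $\mathcal H^2$, with boundary values $\partial_nx_1+i\,\partial_nx_2$.

Consider the normal component of $\sigma$ on circles whose radii tend to $1$ outside a null set. It converges to $g$ in distributions, while $f$ converges in $L^2$. Along a subsequence, $\beta_\Omega$ converges weakly-* to a function $\beta_*$ with values in $[\beta_-,\beta_+]$. Hence, on the unit circle,

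$$\varsigma\operatorname{Im}f=g/c-\beta_*\operatorname{Re}f .$$

Since $g$ is bounded, $\operatorname{Re}(i\varsigma f^2)\ge c_1|f|^2-C$ there, with $c_1>0$. For large $C'$, the boundary values of $i\varsigma f^2+C'\in\mathcal H^1$ therefore lie in a convex sector of opening less than $\pi$. By the Poisson formula, so do its interior values. Such a function belongs to $\mathcal H^t$ for some $t>1$ [Duren, 1970]. Now (4.2) gives $u_d\in L^{2t}(\partial D)$, and $\bigcup_{t>1}L^{2t}$ is meagre in $L^2$. ☐

4.4. **Removing the Gagliardo penalization.** For $0<s<1$ and $\alpha>0$, let $\Omega_\alpha$ minimize $J+\alpha P_s$, where

$$P_s(\Omega):=\int_D\int_D\frac{|\chi_\Omega(x)-\chi_\Omega(x')|}{|x-x'|^{2+s}}\,dx\,dx' .$$

As in [Sturm, 2013], minimizers exist because the sublevel sets of $P_s$ are compact in $L^1(D)$ and $J$ is continuous in that topology.

**Corollary 4.4.** *For all $u_d$ outside a meagre subset of $L_0^2(\partial D)$, we have $P_s(\Omega_\alpha)\to\infty$ as $\alpha\to0$, and every H-limit point of $\beta_{\Omega_\alpha}I$ is a Teichmüller laminate that is not a shape. If $g$ is as in Remark 2.1, the meagre set can be chosen so that the optimal composite is unique and the whole family converges to it.*

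*Proof.* Sets with finite $P_s$ are dense among measurable sets, so $J(\Omega_\alpha)\to\inf J$. Every H-limit point is therefore optimal. A bound on $P_s(\Omega_\alpha)$ along a subsequence would produce an optimal shape. The first claim now follows from Theorems 3.2 and 4.2.

Outside a meagre set, $u_d$ has a unique nearest point in the compact set $\mathcal A$ [Stechkin, 1963]. By Remark 2.1 and Theorem 3.4, only one composite has this voltage. ☐

## Conclusion

For the linear planar transmission problem with one current, a boundary cost and no volume constraint, the domain expression determines the geometry of every optimum with a non-zero adjoint state. It yields a holomorphic quadratic differential, and in the natural coordinates of this differential the state solves a single monotone equation. We obtained regularity, uniqueness from a simple measurement, and generic non-existence of optimal shapes for the least-squares cost.

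Theorem 3.4 does not assert that every stationary composite minimizes the given cost. It asserts that no other composite has its boundary data. The proofs rely on conformal invariance and on the presence of a single state. They do not cover gradient-dependent conductivities, volume constraints, several currents or three dimensions.

## References

[Afraites et al., 2007] Afraites, L., Dambrine, M., and Kateb, D. (2007). Shape methods for the transmission problem with a single measurement. *Numer. Funct. Anal. Optim.*, 28:519–551.

[Alessandrini and Nesi, 2001] Alessandrini, G. and Nesi, V. (2001). Univalent σ-harmonic mappings. *Arch. Ration. Mech. Anal.*, 158:155–171.

[Allaire, 2002] Allaire, G. (2002). *Shape Optimization by the Homogenization Method*. Springer.

[Astala et al., 2009] Astala, K., Iwaniec, T., and Martin, G. (2009). *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press.

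[Buttazzo et al., 2026] Buttazzo, G., Casado-Díaz, J., and Maestre, F. (2026). Optimal coefficients for elliptic PDEs. *J. Convex Anal.*, 33:765–780.

[Casado-Díaz, 2015] Casado-Díaz, J. (2015). Some smoothness results for the optimal design of a two-composite material which minimizes the energy. *Calc. Var. Partial Differential Equations*, 53:649–673.

[Duren, 1970] Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

[Ferreri et al., 2026] Ferreri, L., Mazari-Fouquer, I., and Prunier, R. (2026). Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694.

[Gardiner and Sullivan, 1992] Gardiner, F. P. and Sullivan, D. P. (1992). Symmetric structures on a closed curve. *Amer. J. Math.*, 114:683–736.

[Gibiansky et al., 1988] Gibiansky, L. V., Lurie, K. A., and Cherkaev, A. V. (1988). Optimal focusing of heat flux by an inhomogeneous heat-conducting medium (in Russian). *Zh. Tekh. Fiz.*, 58:67–74.

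[Gröger, 1989] Gröger, K. (1989). A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.*, 283:679–687.

[Hamilton, 1969] Hamilton, R. S. (1969). Extremal quasiconformal mappings with prescribed boundary values. *Trans. Amer. Math. Soc.*, 138:399–406.

[Iwaniec et al., 2013] Iwaniec, T., Kovalev, L. V., and Onninen, J. (2013). Lipschitz regularity for inner-variational equations. *Duke Math. J.*, 162:643–672.

[Kohn and Vogelius, 1987] Kohn, R. V. and Vogelius, M. (1987). Relaxation of a variational method for impedance computed tomography. *Comm. Pure Appl. Math.*, 40:745–777.

[Lehto, 1987] Lehto, O. (1987). *Univalent Functions and Teichmüller Spaces*. Springer.

[Lurie and Cherkaev, 1984] Lurie, K. A. and Cherkaev, A. V. (1984). Exact estimates of conductivity of composites formed by two isotropically conducting media taken in prescribed proportion. *Proc. Roy. Soc. Edinburgh Sect. A*, 99:71–87.

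[Murat, 1977] Murat, F. (1977). Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients. *Ann. Mat. Pura Appl.*, 112:49–68.

[Murat and Tartar, 1985] Murat, F. and Tartar, L. (1985). Calcul des variations et homogénéisation. In *Les méthodes de l'homogénéisation: théorie et applications en physique*, pages 319–369. Eyrolles.

[Raitums, 1978] Raitums, U. (1978). The extension of extremal problems connected with a linear elliptic equation. *Soviet Math. Dokl.*, 19:1342–1345.

[Reich and Strebel, 1974] Reich, E. and Strebel, K. (1974). Extremal quasiconformal mappings with given boundary values. In *Contributions to Analysis*, pages 375–391. Academic Press.

[Stechkin, 1963] Stechkin, S. B. (1963). Approximation properties of sets in normed linear spaces (in Russian). *Rev. Math. Pures Appl.*, 8:5–18.

[Strebel, 1976] Strebel, K. (1976). On the existence of extremal Teichmueller mappings. *J. Analyse Math.*, 30:464–480.

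[Strebel, 1984] Strebel, K. (1984). *Quadratic Differentials*. Springer.

[Sturm, 2013] Sturm, K. (2013). Lagrange method in shape optimization for non-linear partial differential equations: A material derivative free approach. *WIAS Preprint No. 1817*.
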